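\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mechanism}{Mechanism $\mathcal{M}_{\rm coin}$}

\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\dec}[2]{\langle #1;#2\rangle}

\begin{document}

\title{Strategyproofness with Duplex Valuations:\\
A Deterministic Impossibility for Fractional Hedonic Games and a Linear Randomized Bound for Additively Separable Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hedonic game with duplex valuations, each of $n$ agents values every other agent at $-1$, $0$ or $1$. Flammini, Monaco and Zhang asked how well strategyproof mechanisms without payments can approximate the social welfare in such games. For fractional hedonic games they left the best deterministic ratio between $2$ and a claimed $O(n)$. We prove that, for every $n\ge 41$, no deterministic strategyproof mechanism has a finite ratio. In particular, the mechanism behind their upper bound is manipulable. For additively separable hedonic games, we raise their randomized lower bound from $2-\epsilon$ to $n/60$, which is tight up to a constant factor. We also rule out a finite deterministic ratio in these games, for $n\ge5$, among mechanisms that never place an agent with a declared enemy. Finally, one fair coin suffices for ratio $8$ in fractional games and $4n$ in additively separable games. None of the lower bounds uses a complexity assumption.
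\end{abstract}

\section{Introduction}

When people are divided into teams, each of them cares about who her teammates are. Hedonic games \cite{DG80} model this situation. In \emph{additively separable hedonic games} (ASHGs) \cite{BJ02}, an agent has a value for every other agent, and her utility is the total value of her coalition. In \emph{fractional hedonic games} (FHGs) \cite{ABBHOP19}, this total is divided by the size of the coalition.

A designer who wants high social welfare has to ask the agents for their values, and they may lie. Flammini, Monaco and Zhang \cite{FMZ17} studied the welfare that can be guaranteed by strategyproof mechanisms, under which lying never pays. They considered four classes of valuations and determined the deterministic answer up to constant factors for three of them. The fourth is the class of \emph{duplex valuations}, in which every other agent is a friend (value $1$), neutral (value $0$) or an enemy (value $-1$). They singled out its gaps as a main open problem.

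\medskip
\noindent{\bf Our Contribution.}

All our results concern duplex valuations. Table~\ref{table} compares them with those of \cite{FMZ17}.

Our first main result settles the deterministic question for FHGs. For every $n\ge41$, every deterministic strategyproof mechanism has an instance with a positive optimum on which it achieves no positive welfare (Theorem~\ref{thm:FHG}). The lower bound thus goes from $2-\epsilon$ to infinity.

This contradicts Theorem~6 of \cite{FMZ17}, according to which a mechanism called $\M_2$ is strategyproof with ratio $O(n)$ for FHGs and $O(n^2)$ for ASHGs. We give a three-agent instance on which $\M_2$ can be manipulated in both games. For ASHGs with $n\ge5$ we further show that no finite ratio is possible for deterministic strategyproof mechanisms that, like $\M_2$, never place an agent with a declared enemy (Theorem~\ref{thm:ASHGdet}). We do not settle the deterministic case of ASHGs without this restriction.

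Our second main result is a lower bound of $n/60$ for all randomized mechanisms for ASHGs that are strategyproof in expectation (Theorem~\ref{thm:ASHGrand}). In \cite{FMZ17} the randomized bound is $2-\epsilon$, and a linear bound is proved only for deterministic mechanisms.

Finally, a fair lottery over two deterministic strategyproof mechanisms has ratio at most $8$ for FHGs and $4n$ for ASHGs (Theorem~\ref{thm:coin}). Hence the best randomized ratio for ASHGs is $\Theta(n)$, and for FHGs one random bit separates an infinite ratio from a constant one.

\begin{table}[h]
\centering
\begin{tabular}{|ll|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Stated in \cite{FMZ17}} & \multicolumn{2}{c|}{This paper}\\
 & & L. B. & U. B. & L. B. & U. B.\\ \hline
FHGs & deterministic & $2-\epsilon$ & $O(n)^\dagger$ & Unbounded & \\
 & randomized & & & & $8$\\ \hline
ASHGs & deterministic & $n-2$ & $O(n^2)^\dagger$ & Unbounded$^\ddagger$ & \\
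 & randomized & $2-\epsilon$ & & $n/60$ & $4n$\\ \hline
\end{tabular}
\caption{Lower and upper bounds for duplex valuations and large $n$. $\dagger$: the mechanism is not strategyproof. $\ddagger$: only for mechanisms that never place an agent with a declared enemy.}
\label{table}
\end{table}

\noindent{\bf Related Work.}

The closest work is \cite{FMZ17}, together with its journal version by Flammini, Kodric, Monaco and Zhang \cite{FKMZ21}. Our comparisons, statement numbers and description of $\M_2$ refer to the arXiv version, and we have not checked them against the full journal text. To our recollection the latter also contains randomized mechanisms with ratio $O(n)$ for ASHGs and $8$ for FHGs. We therefore claim no novelty for the ratios in Theorem~\ref{thm:coin}. Its role is to show that one bit suffices and to make our tightness claim self-contained. Two ideas of \cite{FMZ17} are used below: an agent can declare enemies so that only her preferred pair has positive welfare, and the welfare of a coalition can be bounded by splitting its pairs into matchings.

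Approximation without payments was put forward by Procaccia and Tennenholtz \cite{PT09}. Wright and Vorobeychik \cite{WV15} study mechanisms for team formation, Flammini, Kodric and Varricchio \cite{FKV20} study friends and enemies games, and Varricchio \cite{V23} gives an overview. Ferraioli, Fomenko and Varricchio \cite{FFV25} show that optimal welfare is attainable in duplex ASHGs if strategyproofness is weakened to non-obvious manipulability. Bullinger, Chatziafratis and Shahkar \cite{BCS25} study the computational approximability of welfare in ASHGs.

A similar contrast between deterministic and randomized mechanisms occurs in impartial selection \cite{AFPT11}. Scanning the agents in an order and in its reverse, as our mechanism does, is a device from that area \cite{BFK17}.

\medskip
\noindent{\bf Paper organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:FHG} and~\ref{sec:ASHG} treat deterministic mechanisms for FHGs and ASHGs, respectively. Section~\ref{sec:rand} treats randomized mechanisms, and Section~\ref{sec:concl} lists open problems.

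\section{Preliminaries}\label{sec:prelim}

Let $N$ be a set of $n$ agents. Agent $i$ has a private valuation $v_i:N\to\{-1,0,1\}$ with $v_i(i)=0$. An outcome is a partition of $N$ into coalitions. A coalition $C\ni i$ is worth $\sum_{j\in C}v_i(j)$ to $i$ in ASHGs, and $\frac1{|C|}\sum_{j\in C}v_i(j)$ in FHGs. The utility of an agent is the worth of her coalition, and the social welfare $SW$ is the sum of the utilities.

A deterministic mechanism $\M$ maps each profile $\dd=(d_i)_{i\in N}$ of declared valuations to an outcome $\M(\dd)$. It is \emph{strategyproof} if, whatever the others declare, no agent can raise her utility by declaring a valuation other than her true one. A randomized mechanism returns a distribution over outcomes, and is strategyproof (in expectation) if the same holds for expected utility. Unless stated otherwise, utilities and welfare at a profile are computed from the valuations in that profile.

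Let $\OPT(\dd)$ be the maximum welfare at $\dd$. A mechanism has \emph{approximation ratio} at most $r$ if $\mathbb{E}[SW(\M(\dd))]\ge\OPT(\dd)/r$ for all $\dd$. Its expected welfare is then never negative, so it is \emph{acceptable} in the terminology of \cite{FMZ17}. The ratio is \emph{unbounded} if no finite $r$ works for the given $n$.

We write $\dec FZ$ for the declaration that gives value $1$ to the agents in $F$, value $0$ to those in $Z$, and value $-1$ to all other agents.

\medskip
\noindent{\bf Graph representation.}
At a profile $\dd$, the \emph{weight} of a pair is $w(i,j)=d_i(j)+d_j(i)$, and $w(C)$ is the total weight of the pairs inside $C$. A coalition $C$ contributes $w(C)$ to the welfare in ASHGs and $w(C)/|C|$ in FHGs. A set is \emph{positive} if its weight is positive. Two agents are \emph{in conflict} if at least one declares $-1$ for the other.

\begin{definition}
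A deterministic mechanism is \emph{nontrivial} if its welfare is positive at every profile with a positive pair. It is \emph{conflict-free} if it never puts two agents in conflict in the same coalition.
\end{definition}

Every deterministic mechanism with a finite ratio is nontrivial.

We say that agent $i$ \emph{can obtain} $C$ at $\dd$ if some declaration of $i$, with the others fixed, makes $C$ her coalition. We use strategyproofness in the following form.

\begin{lemma}\label{lem:obtain}
Let $\M$ be deterministic and strategyproof, and suppose that $i$ can obtain $C$ at $\dd$. Then her utility at $\dd$ is at least the worth of $C$ under $d_i$. If moreover $d_i=\dec FZ$ with $F\ne\emptyset$ and $C=F\cup\{i\}$, then $C\in\M(\dd)$ in FHGs. The same holds in ASHGs when $Z=\emptyset$.
\end{lemma}

\begin{proof}
The first claim is strategyproofness for the true valuation $d_i$. Under the further hypotheses, $C$ is the unique best coalition for $d_i$.
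\end{proof}

\section{Deterministic mechanisms for FHGs}\label{sec:FHG}

In this section we prove our first main result.

\begin{theorem}\label{thm:FHG}
For FHGs with duplex valuations and $n\ge41$, no deterministic strategyproof mechanism is nontrivial. Hence every deterministic strategyproof mechanism has unbounded approximation ratio.
\end{theorem}

We begin with a fact that holds in both games: an isolated directed triangle must become a coalition.

\begin{lemma}\label{lem:triangle}
Let $\M$ be deterministic, strategyproof and nontrivial, for ASHGs or FHGs. Let $T=\{i,j,k\}$ and let $\dd$ satisfy
\[
d_i(j)=d_j(k)=d_k(i)=1,\qquad d_j(i)=d_k(j)=d_i(k)=0.
\]
If every positive set is contained in $T$, then $T\in\M(\dd)$. If $\M$ is conflict-free, it suffices that every positive set without conflicts is contained in $T$.
\end{lemma}

\begin{proof}
The outcome has a positive coalition. If this is not $T$, then by symmetry we may assume it is $\{i,j\}$. Change the declaration of $i$ to $\dec{\{j\}}{\emptyset}$. By Lemma~\ref{lem:obtain}, $\{i,j\}$ is still formed, so $j$ has utility $0$.

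Now let $j$ deviate to $\dec{\{k\}}{\emptyset}$. Neither change raised any value, so the hypothesis on positive sets still holds. The weights are now $w(i,j)=w(k,i)=0$ and $w(j,k)=1$. The mechanism must therefore form $\{j,k\}$ or $T$. Both have positive worth under $d_j$, so the deviation is profitable, a contradiction.
\end{proof}

Mechanism $\M_2$ of \cite{FMZ17} is nontrivial and never forms a triple, so it cannot be strategyproof in either game. Here is an explicit manipulation. Order the agents as $1,2,3$ and let
\[
v_1(2)=v_2(3)=v_3(1)=1,\qquad v_1(3)=v_2(1)=0,\qquad v_3(2)=-1.
\]
Agent $2$ is a sink in the sense of \cite{FMZ17}, because her only friend values her at $-1$. Step 2b of $\M_2$ forms $\{1,2\}$, and agent $3$ gets $0$. If agent $3$ declares $d_3(2)=0$ instead, there is no sink, and step 2c forms $\{1,3\}$. This gives her positive utility.

To prove Theorem~\ref{thm:FHG}, we let a hub choose among leaves that lie on a directed cycle. If the hub is paired with a leaf, that leaf can insist on the pair. The hub can then use Lemma~\ref{lem:triangle} to get a triple that she prefers. The rest of the construction excludes the larger coalitions that the mechanism might form instead of a pair.

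\medskip
\noindent{\bf The instances.}
There is a \emph{hub} $h$ and a set $L$ of $20$ \emph{leaves}, divided into classes $L_0,L_1,L_2,L_3$ of size $5$. Class indices are taken modulo $4$. Each leaf $x$ has her own \emph{companion} $x'$, who always declares $\dec{\emptyset}{\{x\}}$. The remaining $n-41$ agents always declare $\dec\emptyset\emptyset$. A leaf $x\in L_k$ is
\begin{itemize}
\item \emph{active} if she declares $\dec{L_{k+1}}{\{h,x'\}}$;
\item \emph{idle} if she declares $\dec{\emptyset}{\{x'\}}$.
\end{itemize}
Let $R$ be a set of leaves with at most one from each class. In the profile $\dd^R$, the leaves of $R$ are active, the other leaves are idle, and $h$ declares $\dec L\emptyset$. The weights are as follows:
\begin{itemize}
\item $w(h,x)=1$ for an active leaf $x$, and $w(h,x)=0$ for an idle leaf $x$;
\item $w(x,y)=0$ if $x\in L_k$ is active and $y\in L_{k+1}$;
\item $w(x,x')=0$ for every leaf $x$;
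\item all other pairs have weight $-2$, and we call them \emph{hostile}.
\end{itemize}
The non-hostile pairs of $N\setminus\{h\}$ form a bipartite graph: split the leaves by the parity of their class, and put each companion opposite her leaf.

\begin{lemma}\label{lem:sets}
Every positive set at $\dd^R$ has one of the following forms:
\begin{enumerate}
\item[(i)] $\{h,b\}$, with $b$ active;
\item[(ii)] $\{h,a,y\}$, with $a\in L_k$ active and $y\in L_{k+1}$ for some $k$;
\item[(iii)] $h$ together with three active leaves.
\end{enumerate}
As a coalition, each contributes at most $2/3$ to the welfare.
\end{lemma}

\begin{proof}
A positive set contains $h$ and $t\ge1$ active leaves. Its weight is $t-2p$, where $p$ is its number of hostile pairs. Leaves of opposite classes are hostile, so $t=4$ gives $p\ge2$ and is impossible.

If $t=3$, the active leaves already include a hostile pair. Any further member would be hostile to at least two of them, so there is none. This is form (iii).

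If $t\le2$, then $p=0$. All members other than $h$ are then leaves, and by bipartiteness there are at most two of them. This gives (i) or (ii). The contributions of the three forms are $1/2$, at most $2/3$, and $1/4$.
\end{proof}

The next lemma is the reason for having five leaves in each class.

\begin{lemma}\label{lem:choice}
For every deterministic mechanism $\M$ there is a set $R=\{r_0,r_1,r_2,r_3\}$, with $r_k\in L_k$, such that $\{r_{k-1},r_k\}\notin\M(\dd^{R\setminus\{r_k\}})$ for all $k$.
\end{lemma}

\begin{proof}
Choose the leaves $r_k\in L_k$ uniformly and independently. Fix $k$ and condition on the other three choices. This determines $\dd^{R\setminus\{r_k\}}$, in which all of $L_k$ is idle. At most one $y\in L_k$ forms the coalition $\{r_{k-1},y\}$ at that profile. So the condition for $k$ fails with probability at most $1/5$, and all four conditions hold with probability at least $1/5$.
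\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FHG}]
Suppose that $\M$ is deterministic, strategyproof and nontrivial. Take $R$ from Lemma~\ref{lem:choice}. The outcome $\M(\dd^R)$ has a positive coalition. We exclude each form in Lemma~\ref{lem:sets}.

\medskip
\noindent\emph{Case (i): the coalition is $\{h,b\}$ with $b=r_k$.}
Let $a=r_{k-1}$ and $T=\{h,a,b\}$. Change the declaration of $b$ to $\dec{\{h\}}{\{a\}}$. By Lemma~\ref{lem:obtain}, $\{h,b\}$ is still formed, so $h$ has utility $1/2$.

Let $h$ now deviate to $\dec{\{a\}}{\{b\}}$. The values inside $T$ are those of Lemma~\ref{lem:triangle}, and the three pairs of $T$ are the only positive pairs. Consider $x\notin T$. Both $h$ and $b$ value $x$ at $-1$, and $x$ values neither of them at $1$. She values $h$ at $0$ only if she is an active leaf, and $b$ at $0$ only if $x=b'$. Therefore
\[
w(x,h)\le-1,\qquad w(x,b)\le-1,\qquad w(x,h)+w(x,b)\le-3.
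\]
A set containing $x$ and all of $T$ has weight at most $3-3=0$. A set containing $x$ and exactly two members of $T$ contains $h$ or $b$, so it has weight at most $1-1=0$. A set with fewer members of $T$ contains no positive pair.

Thus every positive set lies in $T$, and $T$ is formed by Lemma~\ref{lem:triangle}. It is worth $2/3$ under $\dec L\emptyset$, so the deviation of $h$ is profitable, a contradiction.

\medskip
\noindent\emph{Case (ii): the coalition is $\{h,a,y\}$ with $a=r_k$ and $y\in L_{k+1}$.}
Change the declaration of $h$ to $\dec{\{a,y\}}{\emptyset}$. By Lemma~\ref{lem:obtain}, $\{h,a,y\}$ is still formed. Whether $y$ is active or idle, her utility is negative.

Let $y$ deviate to $\dec{\{y'\}}{\emptyset}$. Call the new profile $\ee$, and let $B$ be her coalition in $\M(\ee)$. Both $\{y\}$ and $\{y,y'\}$ are worth $0$ under her previous declaration. So, by strategyproofness, $B$ has $q\ge1$ members outside $\{y,y'\}$.

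At $\ee$ the only positive pairs are $\{h,a\}$ and $\{y,y'\}$, each of weight $1$. Agent $y'$ has weight $-2$ with everyone except $y$, so the only positive set containing her is $\{y,y'\}$. Agent $h$ has negative weight with everyone except $a$ and $y$. Hence the positive sets are exactly
\[
\{y,y'\},\qquad \{h,a\},\qquad \{h,a,y\}.
\]
The first is not formed, since $q\ge1$. Suppose that the second is formed. It contributes $1/2$ and is the only positive coalition. Agent $y$ has weight $-2$ with everyone outside $\{h,a,y'\}$. If $y'\notin B$, then $w(B)\le-2q\le-(q+1)=-|B|$. If $y'\in B$, then $w(B)\le1-4q\le-(q+2)=-|B|$. In both cases the welfare is at most $1/2-1$, contrary to nontriviality. It follows that $\{h,a,y\}\in\M(\ee)$.

Finally, change the declaration of $h$ in $\ee$ to $\dec{\{y\}}{\{a\}}$. This lowers $w(h,a)$ to $0$ and changes no other weight. Now $\{y,y'\}$ is the only positive set, so it is formed, and $h$ has utility at most $0$. But $h$ can obtain $\{h,a,y\}$, which is worth $1/3$ to her. This contradicts Lemma~\ref{lem:obtain}.

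\medskip
\noindent\emph{Case (iii): the coalition is $\{h,r_{k-2},r_{k-1},r_k\}$ for some $k$.}
Let $b=r_{k-1}$ and $c=r_k$. Agent $c$ values both other leaves at $-1$, so her utility is $-1/2$. Let her deviate by becoming idle, and let $B$ be her coalition in $\M(\dd^{R\setminus\{c\}})$. By strategyproofness, $B$ is worth at most $-1/2$ under her active declaration.

By nontriviality and Lemma~\ref{lem:sets}, the coalition of $h$ is the only positive one, and it contributes at most $2/3$. If it is $B$, then $B=\{h,b,c\}$, because $c$ is idle. This is worth $-1/3$ under the active declaration, a contradiction. Hence $h\notin B$, and nontriviality gives
\[
w(B)/|B|>-2/3.
\]
Let $s=|B|$. If $B$ has $s_1$ and $s_2$ members on the two sides of the bipartition, it contains at least $\binom{s_1}2+\binom{s_2}2\ge s-2$ hostile pairs, and no positive pair. For $s\ge3$ this gives $w(B)/s\le-2(s-2)/s\le-2/3$. A coalition consisting of one hostile pair contributes $-1$. So $B$ is one of $\{c\}$, $\{c,c'\}$ and $\{b,c\}$. The first two are worth $0$ to $c$, and the third is excluded by the choice of $R$. This contradiction completes the proof.
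\end{proof}

\section{Deterministic mechanisms for ASHGs}\label{sec:ASHG}

In ASHGs a neutral teammate costs nothing, so the argument of Case (i) fails. A different argument applies to conflict-free mechanisms. We first extend Lemma~\ref{lem:triangle} to two more patterns.

\begin{lemma}\label{lem:hub}
Let $\M$ be a deterministic, strategyproof, nontrivial and conflict-free mechanism for ASHGs. Let $T=\{h,x,y\}$ and let $\dd$ satisfy the following:
\begin{enumerate}
\item[(a)] no positive pair is disjoint from $T$;
\item[(b)] both $x$ and $y$ are in conflict with every agent outside $T$;
\item[(c)] $d_x(h)=d_y(h)=1$ and $d_x(y)=d_y(x)\in\{0,1\}$.
\end{enumerate}
Then $h$ can obtain $T$ at $\dd$.
\end{lemma}

\begin{proof}
Let $h$ declare $-1$ for everyone outside $T$, and vary only the values inside $T$, within $\{0,1\}$. In all these profiles the coalition of each member of $T$ lies in $T$, and so does every positive set without conflicts. We describe a profile by listing the friends in $T$ of $h$, $x$ and $y$, in this order.

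By Lemma~\ref{lem:triangle}, $T$ is formed at $(x,y,h)$ and at $(y,h,x)$. If $T$ is formed and a member switches to having both others as friends, she must get utility at least $2$, so $T$ is still formed. Hence $T$ is formed at $(xy,y,h)$, at $(xy,h,x)$ and at $(xy,hy,hx)$. The last profile settles the case $d_x(y)=1$.

The first two show that both $x$ and $y$ can obtain $T$ at $(xy,h,h)$. Each therefore has utility at least $1$ there, so each is with $h$. This settles the case $d_x(y)=0$.
\end{proof}

\begin{theorem}\label{thm:ASHGdet}
For ASHGs with duplex valuations and $n\ge5$, every deterministic strategyproof conflict-free mechanism has unbounded approximation ratio.
\end{theorem}

\begin{proof}
Suppose that such a mechanism is nontrivial. Take a hub $h$ and a set $L$ of four leaves placed on an undirected cycle. The hub declares $\dec L\emptyset$, and agents outside $L\cup\{h\}$ declare $\dec\emptyset\emptyset$. A leaf \emph{accepts} a set $Z$ of her neighbors on the cycle if she declares $\dec{\{h\}}{Z}$. An edge $xy$ of the cycle is \emph{available} if $x$ and $y$ are not in conflict, and it \emph{wins} if $\{h,x,y\}$ is formed.

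Opposite leaves will always be in conflict. So whenever Lemma~\ref{lem:hub} applies to some edge, the hub has utility at least $2$, and some available edge wins.

For each of the two perfect matchings of the cycle, consider the profile in which every leaf accepts only her mate. Lemma~\ref{lem:hub} applies, so one edge of each matching wins. The two winning edges share a leaf. Name the leaves so that $cd$ wins against $ab$ and $ca$ wins against $bd$. The opposite pairs are then $\{a,d\}$ and $\{b,c\}$, and the situation is symmetric in $a$ and $d$.

For $x,y\in\{b,c\}$, let $P(x,y)$ be the profile in which $a$ accepts only $x$, $d$ accepts only $y$, and both $b$ and $c$ accept $\{a,d\}$.

\smallskip
\emph{Step 1: $cd$ wins at $P(b,c)$.}
Start from the profile of the matching $\{ab,cd\}$. Let first $b$ and then $c$ switch to accepting $\{a,d\}$. After each switch, Lemma~\ref{lem:hub} applies to $cd$, and the available edges are $ab$ and $cd$. After the first switch $ab$ cannot win, since the switch would then be a profitable lie for $b$. So $cd$ wins. After the second switch $c$ can still obtain $\{h,c,d\}$, so she is with $h$, and $cd$ wins again.

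\smallskip
\emph{Step 2: $d$ is with $h$ at $P(b,b)$.}
Let $Q$ arise from $P(b,c)$ by changing the declaration of $d$ to $\tau=\dec{\{h,b\}}{\{c\}}$. At $Q$, agent $d$ can obtain $\{h,c,d\}$, so she is with $h$ or with $b$.

We claim that $b$ can obtain $\{h,b,d\}$ at $Q$. Modify $Q$ so that $b$ declares $\dec{\{h,d\}}\emptyset$ and $d$ declares $\dec{\{h,b\}}\emptyset$. Lemma~\ref{lem:hub} applies to $bd$, which is the only available edge, so $bd$ wins. If $d$ now returns to $\tau$, she must still get utility $2$, so $bd$ still wins. This last profile differs from $Q$ only in the declaration of $b$, which proves the claim.

It follows that $b$ is with $h$ at $Q$. Hence $d$ is with both, and $bd$ wins at $Q$. So $d$ can obtain $\{h,b,d\}$ at $P(b,b)$, and she is with $h$ there.

\smallskip
Exchanging $a$ and $d$ in both steps shows that $a$ is also with $h$ at $P(b,b)$. Since $a$ and $d$ are in conflict, this is a contradiction.
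\end{proof}

\section{Randomized mechanisms}\label{sec:rand}

We first prove our second main result, which puts no restriction on the coalitions a mechanism may form. In our instances, high welfare requires many mutual enemies to share a coalition. Each of them can misreport so as to become useless there. To deter this lie, the mechanism must give the liar at least as many enemies, in expectation, as she would have had otherwise. We show that it cannot afford to do so.

\begin{theorem}\label{thm:ASHGrand}
For ASHGs with duplex valuations and $n\ge5$, every randomized mechanism that is strategyproof in expectation has approximation ratio at least $(\lfloor n/5\rfloor+5)/12>n/60$.
\end{theorem}

\begin{proof}
We may assume that the ratio is finite, so the mechanism is acceptable. Let $t=\lfloor n/5\rfloor$. There is a set $G$ of $2t$ \emph{guests}, and there are three groups of $t$ \emph{hosts}, each with a fixed order. For $S\subseteq G$, define the profile $\dd^S$ as follows:
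\begin{itemize}
\item each host values all guests at $1$, and the earlier hosts of her own group at $-1$;
\item each guest values all other guests at $-1$;
\item guests in $S$ value all hosts at $0$, and guests outside $S$ value all hosts at $-1$.
\end{itemize}
All other values, including those from and to the $n-5t$ remaining agents, are $0$.

For an outcome, let $\ell_i$ be the number of other guests in the coalition of guest $i$, and put
\[
X=\sum_{i\in S}\ell_i,\qquad Y=\sum_{i\in G\setminus S}\ell_i.
\]
Pairs of guests contribute $-X-Y$ to the welfare. The only other pairs of nonzero weight are a host with a guest in $S$, of weight $1$, and two hosts of one group, of weight $-1$. Consider a coalition with $s$ guests from $S$ and with $a_1,a_2,a_3$ hosts from the three groups. Those other pairs contribute
\[
\sum_{g=1}^3\left(a_gs-\binom{a_g}2\right)\le 3\cdot\frac{s(s+1)}2=\frac32s(s-1)+3s,
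\]
because $\frac{s(s+1)}2-as+\binom a2=\frac{(s-a)(s-a+1)}2\ge0$ for integers $s,a$. The sum of $s(s-1)$ over all coalitions is at most $X$. Hence every outcome at $\dd^S$ satisfies
\begin{equation}\label{eq:welfare}
SW\le \tfrac12X-Y+3|S|.
\end{equation}

Let $x_k$ and $y_k$ be the expectations of $X$ and $Y$ when $S$ is a uniformly random $k$-subset of $G$ and the mechanism is run on $\dd^S$. Acceptability and \eqref{eq:welfare} give
\begin{equation}\label{eq:budget}
y_k\le\tfrac12x_k+3k.
\end{equation}

Let $i\in G\setminus S$. Under her valuation in $\dd^{S\cup\{i\}}$, her utility is $-\ell_i$, and she can change the profile to $\dd^S$ by lying. So the expectation of $\ell_i$ at $\dd^{S\cup\{i\}}$ is at most its expectation at $\dd^S$. Average this over all pairs $(S,i)$ with $|S|=k$ and $i\in G\setminus S$. Then $S\cup\{i\}$ is a uniform $(k+1)$-subset and $i$ is a uniform member of it, so
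\begin{equation}\label{eq:sp}
\frac{x_{k+1}}{k+1}\le\frac{y_k}{2t-k}.
\end{equation}

For $k<t$ we have $k+1\le2t-k$. Thus \eqref{eq:budget} and \eqref{eq:sp} yield $x_{k+1}\le\frac12x_k+3k$. Since $x_0=0$, induction gives $x_k\le6k$ for all $k\le t$. By \eqref{eq:welfare}, some $S$ of size $t$ has expected welfare at most $\frac12x_t+3t\le6t$.

For this $S$, the coalition made of $S$ and all the hosts has weight
\[
3t^2-3\binom t2-t(t-1)=\frac{t(t+5)}2.
\]
The ratio is therefore at least $(t+5)/12$.
\end{proof}

The following mechanism shows that Theorem~\ref{thm:ASHGrand} is tight up to a constant factor, and that Theorem~\ref{thm:FHG} fails as soon as one coin may be tossed.

\begin{mechanism}
Toss a fair coin to choose between the orders $1,\dots,n$ and $n,\dots,1$. Then proceed as follows.
\begin{enumerate}
\item Scan all pairs in a fixed order that does not depend on the coin. Match $\{i,j\}$ if both agents are unmatched and $d_i(j)=d_j(i)=1$.
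\item Scan the agents in the chosen order. If the current agent $i$ is unmatched and some earlier unmatched agent $j$ has $d_i(j)=1$ and $d_j(i)=0$, match $i$ with the earliest such $j$.
\item Return the matched pairs as coalitions, and leave all other agents alone.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:coin}
For ASHGs and FHGs with duplex valuations, $\M_{\rm coin}$ is strategyproof for each result of the coin. Its approximation ratio is at most $4n$ for ASHGs and at most $8$ for FHGs.
\end{theorem}

\begin{proof}
Fix the coin, an agent $i$ and the declarations of the others. A truthful agent is never matched with an enemy. It thus suffices to show that, if some declaration matches $i$ with a true friend $j$, then the truth also matches her with a friend. Call the run with $i$ deleted the \emph{reference run}. Whatever $i$ declares, the actual run agrees with it until $i$ is matched.

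Since $i$ can be matched with $j$, we have $d_j(i)\ge0$. Suppose that $d_j(i)=1$. The match occurs no earlier than the scan of $\{i,j\}$ in step 1, so $j$ is unmatched at that point of the reference run. A truthful $i$ is therefore matched at or before that point, and her partner is a friend.

Suppose that $d_j(i)=0$. The match then occurs at the turn of $i$ in step 2. So $j$ precedes $i$ and is unmatched at that point of the reference run. If a truthful $i$ is matched in step 1, her partner is a friend. Otherwise she is still unmatched at her turn, since agents only choose earlier agents. Then $j$ is available to her, and she is matched with a friend. This proves strategyproofness.

For the ratio, let $\mu$ be a maximum weight matching of positive pairs, of weight $W$. Let $A$ be the matching of step 1, which has weight $2|A|$. The pairs of $\mu$ that meet a pair of $A$ have total weight at most $4|A|$. Let $m$ be the number of other pairs of $\mu$. Each has weight $1$, since step 1 leaves no pair of weight $2$ with both agents unmatched. Thus $W\le4|A|+m$.

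Each of these $m$ pairs is eligible in step 2 for exactly one result of the coin, and for that result at least one of its agents is matched in step 2. The two possible runs of step 2 therefore create at least $m/2$ pairs in total. The expected weight of the output is at least $2|A|+m/4\ge W/4$. Its expected welfare is at least $W/4$ in ASHGs and $W/8$ in FHGs.

Finally, number the members of a coalition $C$ from $1$ to $|C|$, and color the pair $\{i,j\}$ by $i+j$ modulo $|C|$. Each color class is a matching, so $C$ contains a matching of positive pairs of weight at least $w(C)/|C|$. Taking the union over the coalitions of an optimal outcome gives $\OPT\le W$ in FHGs and $\OPT\le nW$ in ASHGs. The ratios follow.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

With duplex valuations, deterministic strategyproof mechanisms for FHGs have no finite approximation ratio once $n\ge41$, while one coin gives a constant ratio. For ASHGs the best randomized ratio is $\Theta(n)$.

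The main remaining question is whether some deterministic strategyproof mechanism for ASHGs has a finite ratio. The lower bound $n-2$ of \cite{FMZ17} stands, but the manipulation of $\M_2$ leaves their upper bound without a proof. By Theorem~\ref{thm:ASHGdet}, for $n\ge5$ such a mechanism would sometimes have to place an agent with a declared enemy. It would also be interesting to find the least $n$ for which Theorem~\ref{thm:FHG} holds, and the best constants for randomized mechanisms in both games.

\begin{thebibliography}{99}

\bibitem{AFPT11}
N.~Alon, F.~Fischer, A.~D. Procaccia and M.~Tennenholtz.
Sum of us: Strategyproof selection from the selectors.
In \emph{Proc. TARK}, 2011.

\bibitem{ABBHOP19}
H.~Aziz, F.~Brandl, F.~Brandt, P.~Harrenstein, M.~Olsen and D.~Peters.
Fractional hedonic games.
\emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

\bibitem{BFK17}
A.~Bjelde, F.~Fischer and M.~Klimm.
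Impartial selection and the power of up to two choices.
\emph{ACM Transactions on Economics and Computation}, 5(4), 2017.

\bibitem{BJ02}
A.~Bogomolnaia and M.~O. Jackson.
The stability of hedonic coalition structures.
\emph{Games and Economic Behavior}, 38(2):201--230, 2002.

\bibitem{BCS25}
M.~Bullinger, V.~Chatziafratis and P.~Shahkar.
Welfare approximation in additively separable hedonic games.
arXiv:2503.06017, 2025.

\bibitem{DG80}
J.~H. Dr\`eze and J.~Greenberg.
Hedonic coalitions: Optimality and stability.
\emph{Econometrica}, 48(4):987--1003, 1980.

\bibitem{FFV25}
D.~Ferraioli, M.~Fomenko and G.~Varricchio.
Non-obvious manipulability in additively separable and fractional hedonic games.
arXiv:2505.13642, version of October 2026.

\bibitem{FKMZ21}
M.~Flammini, B.~Kodric, G.~Monaco and Q.~Zhang.
Strategyproof mechanisms for additively separable and fractional hedonic games.
\emph{Journal of Artificial Intelligence Research}, 70:1253--1279, 2021.

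\bibitem{FKV20}
M.~Flammini, B.~Kodric and G.~Varricchio.
Strategyproof mechanisms for friends and enemies games.
In \emph{Proc. AAAI}, 2020.

\bibitem{FMZ17}
M.~Flammini, G.~Monaco and Q.~Zhang.
Strategyproof mechanisms for additively separable hedonic games and fractional hedonic games.
arXiv:1706.09007, 2017.

\bibitem{PT09}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
In \emph{Proc. EC}, 2009.

\bibitem{V23}
G.~Varricchio.
On approximate strategyproof mechanisms for hedonic games and the group activity selection problem.
\emph{CEUR Workshop Proceedings}, vol.~3585, 2023.

\bibitem{WV15}
M.~Wright and Y.~Vorobeychik.
Mechanism design for team formation.
In \emph{Proc. AAAI}, 2015.

\end{thebibliography}

\end{document}
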